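\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{A Sharp Tractability Threshold for Robust AC Optimal Power Flow with Uncertain Line Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Power grids are dispatched with imperfect knowledge of both injections and line parameters. Convex restrictions certify that a dispatch withstands uncertain injections under the AC power flow equations, but they do not guarantee that such a dispatch will be found or that it will be cheap. This paper determines when that guarantee is possible. For lossless networks with fixed voltage magnitudes and arbitrary topology, we give a polynomial-time algorithm whose output is robustly feasible for an ellipsoid of injections. Up to any prescribed accuracy, it costs no more than the best dispatch that also tolerates errors in the line susceptances and keeps a flow margin quadratic in the radius of the ellipsoid. The required tolerance is a factor $s/\sin s$, where $s$ is the ratio of a line's rating to its susceptance. This is 0.5\% for a line rated at $10^\circ$ and 4.3\% at $30^\circ$, whatever the size of the network. Any smaller factor makes the problem NP-hard. The threshold follows from a dichotomy for general line laws, in which tractability is decided by whether the uncertainty band of each line contains upper convex and lower concave envelopes of its nominal law. We also give sufficient tolerances for networks with losses and variable voltages.
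\end{abstract}

\section{Introduction}
An optimal power flow (OPF) solver faces two difficulties. The AC power flow equations make the feasible set non-convex, and the data in those equations are uncertain. Robust AC OPF is usually viewed as compounding the two. We show that uncertainty can instead remove the computational effect of the non-convexity. Once the line parameters are uncertain by a small, explicit amount, the cost of the best dispatch that survives this uncertainty can be matched in polynomial time.

\subsection{Literature Review}
\subsubsection{Robust AC Optimal Power Flow}
Methods for robust AC OPF use semidefinite inner approximations~\cite{louca}, convex relaxations~\cite{bandi}, or piecewise linearization~\cite{kuryatnikova}. Global guarantees are limited by the complexity of the deterministic problem. Finding a feasible dispatch is NP-hard on trees~\cite{lehmann}, and strongly NP-hard on lossless meshed networks with fixed voltage magnitudes~\cite{verma}. Polynomial-time results rely on the exactness of a relaxation~\cite{lavaei}, or assume bounded treewidth and allow small violations~\cite{munoz}. In the lossless model, the power flow for a \emph{given} injection is a convex problem~\cite{bent}, and its feasibility can be certified from the DC approximation~\cite{jafarpour,bacic}. The hardness lies in choosing the injection.

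\subsubsection{Convex Restriction}
A convex restriction is a convex set of feasible dispatch points~\cite{nguyen,lee2018}. The construction in~\cite{lee2018} encloses each nonlinearity between an upper convex and a lower concave envelope and applies Brouwer's theorem. Lee, Turitsyn, Molzahn, and Roald~\cite{source} extended it to ellipsoidal injection uncertainty and obtained rigorous robust feasibility on meshed networks. As they point out, their algorithm may return nothing when a robust dispatch exists, and its optimality gap is bounded only after the fact. They list uncertain impedances as future work. Sequential convex restriction converges to a KKT point in the nominal case~\cite{slotine}, which is a local guarantee.

\subsubsection{Related Techniques}
Measuring conservatism by enlarging the uncertainty set is standard for convex problems~\cite{bental}. Our outer loop combines cutting-set methods~\cite{mutapcic} with the round-or-cut use of the ellipsoid method~\cite{carr}. Our sequence of linear programs resembles the sign-flip descent of~\cite{angeris}. Section~\ref{sec:full} treats $\sin\varphi/\varphi$ as a line weight, as in~\cite{jafarpour}. The hardness proof uses the usual list decoding of Label Cover and passes through linear programs whose variables must avoid an interval, a setting studied in~\cite{brakensiek}.

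\subsection{Contribution}
We call a dispatch \emph{tolerant} if it withstands both the injection uncertainty and given errors in the line parameters. We ask for a dispatch that is robustly feasible in the sense of~\cite{source} and is as cheap as every tolerant one. The contributions are as follows.
\begin{enumerate}
\item We identify a line-by-line \emph{envelope condition}, under which the convex hull of all tolerant dispatches is a robust convex restriction (Corollary~\ref{cor:hull}). For a lossless AC line, the condition holds exactly when the susceptance may rise by the factor $s/\sin s$ (Proposition~\ref{prop:threshold}).
\item We show that a short sequence of linear programs converts any violated power flow into a linear inequality that holds for \emph{all} tolerant dispatches (Theorem~\ref{thm:cut}). This gives a polynomial-time algorithm with a global cost guarantee on every topology (Theorem~\ref{thm:alg}). It needs no feasible starting point.
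\item We prove that admitting any fixed line type that violates the condition makes the problem NP-hard (Theorem~\ref{thm:hard}). The envelopes introduced in~\cite{lee2018} therefore mark the exact boundary of tractability.
\item For the AC model with losses and variable voltages, we give sufficient tolerances under which the convex hull statement persists and optimization reduces to polynomially many power flow checks (Theorem~\ref{thm:full}).
\end{enumerate}
The first three results concern lossless networks with fixed voltage magnitudes, the model shown to be strongly NP-hard in~\cite{verma}. We claim neither sharpness nor polynomial running time for the fourth.

Sections~\ref{sec:model} and~\ref{sec:def} give the model and the problem. Section~\ref{sec:restriction} constructs the restriction, and Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:hard} states the hardness result, Section~\ref{sec:full} treats the general AC model, and Section~\ref{sec:conclusion} closes with open problems. The longer proofs are in the Appendix.

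\section{System Model and Preliminaries}\label{sec:model}
\subsection{Notation}
The network is connected and has $n_\textrm{b}$ buses, $n_\textrm{l}$ lines, and incidence matrix $E\in\mathbb{R}^{n_\textrm{b}\times n_\textrm{l}}$. The vectors $p$, $f$, $\theta$, and $\varphi=E^T\theta$ contain the injections, line flows, angles, and angle differences. Injections sum to zero. As in~\cite{source}, angles are real numbers and one of them is fixed at zero. Line $l$ has a scale $b_l>0$ and a normalized flow $y_l=f_l/b_l$. We write $B=\mathbf{diag}(b)$ and $L=EBE^T$, and $L^\dagger$ is the pseudoinverse of $L$.

\subsection{Power Flow with Uncertain Line Parameters}
The power flow equations and operational limits are
\begin{gather}
EBy=p,\qquad \varphi_l=A_l(y_l,\pi_l),\quad l=1,\ldots,n_\textrm{l},\label{eq:pf}\\
f^{\min}\le f\le f^{\max}.\label{eq:lim}
\end{gather}
The parameter $\pi_l$ ranges over a compact interval $\Pi_l$ and has nominal value $\pi_l^{(0)}$. Let $\Pi=\prod_l\Pi_l$ and $I_l=[f_l^{\min}/b_l,\,f_l^{\max}/b_l]$. We call $(A_l,I_l,\Pi_l,\pi_l^{(0)})$ the \emph{type} of line $l$.

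Each law $A_l$ is continuous on $I_l\times\Pi_l$ and monotone in $\pi_l$ for each fixed $y_l$. Its slopes (difference quotients) in $y_l$ lie in $[m,M]$, where $m>0$. The nominal law $A_l^{(0)}=A_l(\cdot,\pi_l^{(0)})$ has a $\kappa$-Lipschitz derivative.

The main example is the \emph{AC line},
\begin{equation}
A_l(y,\pi)=\arcsin(y/\pi),\quad I_l=[-s_l,s_l],\quad \Pi_l=[1,\lambda_l],\label{eq:ac}
\end{equation}
with $\pi_l^{(0)}=1$ and $0<s_l<1$. This is the lossless law $f_l=\pi_lb_l\sin\varphi_l$ with angle differences below $90^\circ$. The susceptance $b_l$ includes the product of the terminal voltage magnitudes, and the rating is $s_lb_l$.

Two solutions of~\eqref{eq:pf} with the same $p$ and $\pi$ satisfy $(f-f')^T(\varphi-\varphi')=0$. The laws are strictly increasing, so the solutions coincide.

\subsection{Power Injection Uncertainty and Generation Recourse}
The uncertain loads $w$ lie in the ellipsoid
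\[
\mathcal{W}(\gamma)=\{w^{(0)}+\Sigma^{1/2}z\mid \|z\|_2\le\gamma\}.
\]
The dispatch $u$ consists of the generator setpoints, and the imbalance is shared through fixed participation factors. Without losses the imbalance is linear, so the injection has the form $p(u,w)=Gu+Rw$. Enforcing the generator limits for all $w$ confines $u$ to a polytope $\mathcal{U}$. For increasing convex quadratic generator costs, the worst-case cost $c(u)$ is a convex quadratic. We take $\mathcal{U}$, $c$, $\Sigma^{1/2}$, $m$, $M$, $\kappa$, and all other numerical inputs to be rational.

\subsection{Nominal Power Flow and Its Sensitivity}
Extend $A_l^{(0)}$ to $\mathbb{R}$ by its tangents at the ends of $I_l$. The nominal equations are then the optimality conditions of the strongly convex program
\begin{equation}
\min_y\ \sum_l b_l\int_0^{y_l}A_l^{(0)}(t)\,dt\quad\text{subject to}\quad EBy=p,\label{eq:energy}
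\end{equation}
as in~\cite{bent}. Denote its solution by $y(p)$ and let $f(p)=By(p)$. The injection $p$ is feasible at the nominal parameters exactly when $f(p)$ satisfies~\eqref{eq:lim}.

The first lemma below is the classical no-gain property of linear networks. Both are proved in Appendix~\ref{app:sens}.

\begin{lemma}\label{lem:nogain}
Let $C=\mathbf{diag}(C_l)$ with $C_l>0$. If $f=C(E^T\theta-\rho)$ and $Ef=p$, then $|f_e|\le\frac12\|p\|_1+\sum_lC_l|\rho_l|$ for every line $e$.
\end{lemma}

\begin{lemma}\label{lem:second}
Let $K=CE^T(ECE^T)^\dagger$ with $C_l=b_l/(A_l^{(0)})'(y_l(p))$. For every line $e$ and every injection change $d$,
\[
|f_e(p+d)-f_e(p)-K_ed|\le\frac{\kappa M}{2m^2}\,d^TL^\dagger d.
\]
Here $m$ and $M$ need only bound the slopes of the nominal laws.
\end{lemma}

The linearization error over $\mathcal{W}(\gamma)$ is therefore at most
\begin{equation}
\mu=\frac{\kappa M}{2m^2}\,\gamma^2\,\bigl\|(L^\dagger)^{1/2}R\,\Sigma^{1/2}\bigr\|_2^2.\label{eq:mu}
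\end{equation}
For AC lines with $s_l\le s$, the leading factor can be taken as $s/(2(1-s^2)^2)$, which is $4/9$ for ratings up to $30^\circ$.

\section{Tolerant Feasibility: Definition and Problem Formulation}\label{sec:def}
The first definition is that of~\cite{source}. The second adds the line parameters and a margin $\varepsilon\ge0$.

\begin{definition}
A dispatch $u\in\mathcal{U}$ is \emph{robustly feasible} if $f(p(u,w))$ satisfies~\eqref{eq:lim} for every $w\in\mathcal{W}(\gamma)$. These dispatches form the set $\mathcal{F}$.
\end{definition}

\begin{definition}
An injection $p$ is \emph{$\varepsilon$-tolerant} if, for every $\pi\in\Pi$, \eqref{eq:pf} has a solution with $f^{\min}+\varepsilon\le f\le f^{\max}-\varepsilon$. A dispatch $u\in\mathcal{U}$ is $\varepsilon$-tolerant if $p(u,w)$ is $\varepsilon$-tolerant for every $w\in\mathcal{W}(\gamma)$. These dispatches form the set $\mathcal{T}(\varepsilon)$.
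\end{definition}

Let $c^\textrm{rob}$ and $c^\textrm{tol}(\varepsilon)$ be the infima of $c$ over $\mathcal{F}$ and $\mathcal{T}(\varepsilon)$. Both are global optima of non-convex problems. Their difference is the price of tolerating parameter errors with margin $\varepsilon$. We seek a point of $\mathcal{F}$ whose optimality gap does not exceed this price. The point itself is not required to be tolerant.

\section{Convex Restriction from Parameter Tolerance}\label{sec:restriction}
\subsection{The Envelope Condition}
As the parameter varies, the law of line $l$ sweeps out the band between
\[
A_l^-(y)=\min_{\pi\in\Pi_l}A_l(y,\pi),\qquad A_l^+(y)=\max_{\pi\in\Pi_l}A_l(y,\pi).
\]

\begin{definition}
A line type satisfies the \emph{envelope condition} if there are a convex function $A^u$ and a concave function $A^\ell$ such that
\begin{equation}
A^-\le A^\ell\le A^{(0)}\le A^u\le A^+\quad\text{on } I.\label{eq:env}
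\end{equation}
\end{definition}

\begin{proposition}\label{prop:threshold}
The AC line~\eqref{eq:ac} satisfies the envelope condition if and only if $\lambda\ge s/\sin s$. The same holds for $\Pi=[\lambda',\lambda]$ with $s<\lambda'\le1$.
\end{proposition}
\begin{proof}
Let $\lambda\ge s/\sin s$. The function $A^u=\max\{y,\arcsin y\}$ is convex, and $A^\ell=\min\{y,\arcsin y\}$ is concave. For $0<y\le s$ we have $y/\sin y\le\lambda$, so $A^-(y)=\arcsin(y/\lambda)\le y$. This and odd symmetry give~\eqref{eq:env}.

Conversely, \eqref{eq:env} forces $A^\ell(0)=0$. By concavity, $A^\ell(s)/s\le A^\ell(y)/y\le\arcsin(y)/y$ for $0<y\le s$. Letting $y\to0$ gives $\arcsin(s/\lambda)\le A^\ell(s)\le s$.
\end{proof}

Table~\ref{tab:threshold} lists the resulting tolerances. The condition applies to other networks as well. For a gas pipe with law $\pi y^2$ on $[y_1,y_2]\subset(0,\infty)$, $\Pi=[\lambda',1]$, and $\pi^{(0)}=1$, it requires the chord of $\lambda'y^2$ to lie below $y^2$. This means $\lambda'\le4y_1y_2/(y_1+y_2)^2$.

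\begin{table}[t]
\centering
\caption{Critical Susceptance Tolerance of an AC Line}\label{tab:threshold}
\begin{tabular}{|l||c|c|c|c|c|}
\hline
Angle at rated flow & $5^\circ$ & $10^\circ$ & $20^\circ$ & $30^\circ$ & $45^\circ$\\ \hline
$s/\sin s-1$ (\%) & 0.13 & 0.50 & 1.98 & 4.29 & 8.85\\ \hline
\end{tabular}
\end{table}

When~\eqref{eq:env} holds, we may take $A^u$ to be the greatest convex minorant of $A^+$ and $A^\ell$ the least concave majorant of $A^-$. Their slopes lie in $[m,M]$. Extend $A^u$ with slope $m$ to the left of $I$ and slope $M$ to the right, and extend $A^\ell$ with these slopes exchanged. Then $A^\ell\le A^{(0)}\le A^u$ on $\mathbb{R}$. By separation, there is an affine function $A^\textrm{lin}$ with
\[
A^\ell\le A^\textrm{lin}\le A^u\quad\text{on }\mathbb{R},
\]
and its slope lies in $[m,M]$. We fix functions with these properties for each line. For AC lines we can use the DC law $A^\textrm{lin}(y)=y$, together with $A^u=\max\{y,A^{(0)}\}$ and $A^\ell=\min\{y,A^{(0)}\}$.

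\subsection{Globally Valid Cuts from One Power Flow}
We state everything for upper flow limits. Lower limits are handled by reversing the orientation of the line.

\begin{theorem}[Globally Valid Cut]\label{thm:cut}
Suppose that every line satisfies the envelope condition. Given a line $e$ and the nominal power flow at any injection $\hat p$, at most $n_\textrm{l}+1$ linear programs produce an affine function $V$ such that
\begin{enumerate}
\item[(a)] $V(\hat p)\ge f_e(\hat p)$;
\item[(b)] $V(p)\le f_e^{\max}-\varepsilon$ for every $\varepsilon\ge0$ and every $\varepsilon$-tolerant injection $p$;
\item[(c)] $|V(p)-V(p')|\le\frac12\|p-p'\|_1$ for all injections $p,p'$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:cut}. The function $V$ is the flow on line $e$ in a linear network with modified susceptances and phase shifts. The ordinary linearization at $\hat p$ does not give~(b), because a tangent can leave the uncertainty band. However, the affine law of a line needs to respect only one side of the band, and the side is determined by the sign of that line's influence on $f_e$. These signs depend in turn on all the affine laws. The linear programs find a consistent choice.

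\begin{corollary}[Global Convex Restriction]\label{cor:hull}
If every line satisfies the envelope condition, then
$\operatorname{conv}\mathcal{T}(0)\subseteq\mathcal{F}$.
\end{corollary}
\begin{proof}
For $u\in\operatorname{conv}\mathcal{T}(0)$ and $w\in\mathcal{W}(\gamma)$, the injection $\hat p=p(u,w)$ is a convex combination of $0$-tolerant injections. By (a) and (b), $f_e(\hat p)\le V(\hat p)\le f_e^{\max}$.
\end{proof}

\section{Algorithm for Robust OPF Problems}\label{sec:alg}
\subsection{Accept-or-Cut Algorithm}
The algorithm never decides whether a dispatch is tolerant. It runs the ellipsoid method over $\mathcal{U}$ and applies the following check to each candidate $u$.

\smallskip
\noindent\textbf{Step 1:} Solve the nominal power flow at $p=p(u,w^{(0)})$ and form the matrix $K$ of Lemma~\ref{lem:second}.

\noindent\textbf{Step 2:} For each limit, compute $\xi_e=f_e(p)+\gamma\|K_eR\,\Sigma^{1/2}\|_2$. If $\xi_e+\mu\le f_e^{\max}$ for all limits, accept $u$ and cut with the cost gradient.

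\noindent\textbf{Step 3:} Otherwise, choose a limit that fails and a maximizer $\hat w$ of $K_eRw$ over $\mathcal{W}(\gamma)$. Apply Theorem~\ref{thm:cut} at $\hat p=p(u,\hat w)$, and cut with the gradient of $V(p(\cdot,\hat w))$.
\smallskip

The output is the cheapest accepted dispatch. For the running time, we assume that $A_l^{(0)}$, its derivative, $A_l^u$, $A_l^\ell$, and $A_l^\textrm{lin}$ can be evaluated to any number of digits in polynomial time. This is true for AC lines.

\begin{theorem}[Global Guarantee in Polynomial Time]\label{thm:alg}
Suppose that every line satisfies the envelope condition, and let $\varepsilon>0$. In time polynomial in the input length and $\log(1/\varepsilon)$, the algorithm either correctly reports that $\mathcal{T}(2\mu+\varepsilon)$ is empty, or returns a robustly feasible dispatch $\hat u$ with
\begin{equation}
c^\textrm{rob}\le c(\hat u)\le c^\textrm{tol}(2\mu+\varepsilon)+\varepsilon.\label{eq:gap}
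\end{equation}
In particular, this holds for every network of AC lines with $\lambda_l\ge s_l/\sin s_l$.
\end{theorem}

The proof, including finite precision, is in Appendix~\ref{app:alg}. The output meets the limits exactly, under the nonlinear equations, for every $w\in\mathcal{W}(\gamma)$. For the deterministic OPF problem, $\gamma=0$ and $\mu=0$.

\subsection{Infeasibility, Optimality Gap, and Variants}
Theorem~\ref{thm:alg} addresses both limitations noted in~\cite{source}. Failure to return a dispatch now proves that no dispatch is tolerant with the stated margin. When a dispatch is returned, \eqref{eq:gap} bounds its optimality gap by the price of tolerance. The same proof gives three variants.

\subsubsection{Contingencies}
For a finite list of load scenarios and connected post-outage topologies, solve the power flow for each entry and cut on any violation. The guarantee holds with $\mu=0$, relative to the dispatches that are tolerant for every entry. This includes the \mbox{N-1} criterion for line outages.

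\subsubsection{Chance Constraints}
Suppose that $w$ can be sampled from a distribution on $\mathcal{W}(\gamma)$, and let $T$ bound the number of iterations. Test each candidate on $\lceil\beta^{-1}\ln(T/\beta')\rceil$ fresh samples. A candidate with joint violation probability above $\beta$ is accepted with probability at most $\beta'/T$. With probability at least $1-\beta'$, the output therefore satisfies the joint chance constraint. Its cost is at most $c^\textrm{tol}(\varepsilon)+\varepsilon$, with no margin $\mu$.

\subsubsection{A Common Two-Sided Tolerance}
Multiplying all nominal laws by one constant $k$ leaves the flows unchanged, so it suffices that~\eqref{eq:env} hold for $kA_l^{(0)}$ on every line. For AC lines with $1\le k<1/s_l$, the interval $\Pi_l=[1/k,\,s_l/\sin(ks_l)]$ is wide enough. Taking $k=1.022$ shows that a tolerance of $\pm2.3\%$ on all lines suffices for ratings up to $30^\circ$.

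\section{Necessity of the Envelope Condition}\label{sec:hard}
We now show that no line type can be added to those covered by Theorem~\ref{thm:alg}.

\begin{theorem}[Hardness Below the Threshold]\label{thm:hard}
Fix any line type that violates the envelope condition. Consider networks whose lines either have this type or are AC lines with $\lambda_l\ge s_l/\sin s_l$. Let $\gamma=0$ and let $\mathcal{U}$ be a box.
\begin{enumerate}
\item[(a)] It is NP-hard to distinguish instances with $\mathcal{T}(n_\textrm{b}^{-2})\ne\emptyset$ from instances with $\mathcal{F}=\emptyset$.
\item[(b)] There are instances with $\operatorname{conv}\mathcal{T}(0)\not\subseteq\mathcal{F}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:hard}. An algorithm with the guarantee of Theorem~\ref{thm:alg} would distinguish the two cases in~(a). Hence, unless $\mathrm{P}=\mathrm{NP}$, the tolerance $s/\sin s$ cannot be lowered at even one value of $s$. By~(b), the convex hull property fails at the same threshold.

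\section{Extension to Losses and Variable Voltages}\label{sec:full}
We return to the general AC model with distributed slack. Let $\nu$ denote the squared voltage magnitudes. The dispatch $u$ consists of the active power and squared voltage setpoints. The state $x$ consists of $\theta$, $\nu$, the imbalance, the generator outputs, and the complex powers $S^\textrm{f}$ and $S^\textrm{t}$ entering the lines. The bus balances, the recourse, and the setpoint equations are linear in $(x,u,w)$.

A line with series admittance $Y$ and shunt admittances $Y^\textrm{f}$ and $Y^\textrm{t}$ obeys
\begin{equation}
\begin{aligned}
\overline{S^\textrm{f}}&=Y(D+j\omega\varphi+h)+Y^\textrm{f}\nu^\textrm{f},\\
\overline{S^\textrm{t}}&=Y(-D-j\omega\varphi+h)+Y^\textrm{t}\nu^\textrm{t},
\end{aligned}\label{eq:line}
\end{equation}
where $D=(\nu^\textrm{f}-\nu^\textrm{t})/2$ and
\[
\omega=\sqrt{\nu^\textrm{f}\nu^\textrm{t}}\,\frac{\sin\varphi}{\varphi},\qquad
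h=\frac{\nu^\textrm{f}+\nu^\textrm{t}}{2}-\sqrt{\nu^\textrm{f}\nu^\textrm{t}}\cos\varphi.
\]
The voltage, angle, generator, and apparent power limits, together with a redundant bound on the imbalance, define a compact convex set $\mathcal{X}$. We assume that $\nu\ge\nu^{\min}>0$ and that angle differences are at most $90^\circ$ on $\mathcal{X}$. For each line, let $[\omega^-,\omega^+]\subset(0,\infty)$ and $[0,h^+]$ contain the values of $\omega$ and $h$ on $\mathcal{X}$. Replacing every $\omega$ and $h$ by a constant from these intervals gives a linear system, which we call a \emph{frozen model}.

For each line put $\delta=\omega^+/\omega^--1$. Let $\mathcal{Y}$ be the set of perturbed admittances that satisfy, on every line,
\begin{equation}
|\tilde Y-Y|\le\delta|Y|,\qquad
|\tilde Y^\textrm{f/t}-Y^\textrm{f/t}|\le\frac{(1+\delta)h^+|Y|}{\nu^{\min}}.\label{eq:Ytol}
\end{equation}
Let $\mathcal{X}_\varepsilon$ be the set of points whose closed $\varepsilon$-ball lies in $\mathcal{X}$. Given any load set $\mathcal{W}$, let $\mathcal{T}_\textrm{ac}(\varepsilon)$ consist of the dispatches $u\in\mathcal{U}$ with the following property: for each $w\in\mathcal{W}$, the AC equations have a solution in $\mathcal{X}_\varepsilon$ for all admittances in $\mathcal{Y}$, and this solution can be chosen to depend continuously on them. Continuity is automatic when the solution in $\mathcal{X}$ is unique.

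A \emph{power flow check} at $(u,w)$ returns either a nominal AC solution in $\mathcal{X}$, or a frozen model with no solution in the interior of $\mathcal{X}$. The proof below shows that one of the two always exists. A natural way to look for it is a continuation from a frozen model toward the AC equations, stopped when it first meets a limit.

\begin{theorem}[General AC Networks]\label{thm:full}
Every dispatch in $\operatorname{conv}\mathcal{T}_\textrm{ac}(0)$ has a nominal AC solution in $\mathcal{X}$ for all $w\in\mathcal{W}$.

Suppose in addition that $\mathcal{W}$ is finite, $c(u)$ is a convex quadratic, and the frozen models are nonsingular, with solutions that are $\Gamma$-Lipschitz in $u$. If $\varepsilon>0$ and $\mathcal{T}_\textrm{ac}(\varepsilon)\ne\emptyset$, then power flow checks yield a dispatch that is feasible for all $w\in\mathcal{W}$ and costs at most $\inf_{\mathcal{T}_\textrm{ac}(\varepsilon)}c+\varepsilon$. The number of checks is polynomial in $|\mathcal{W}|$, $\log(2+\Gamma)$, $\log(1/\varepsilon)$, and the encoding length of $\mathcal{U}$ and $c$.
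\end{theorem}

The proof is in Appendix~\ref{app:full}. The tolerances~\eqref{eq:Ytol} are again independent of the network size, but they are larger than in the lossless case. With $10^\circ$ angle limits, $\delta$ is about 4.6\% for voltage windows of $\pm1\%$ and 23\% for windows of $\pm5\%$.

\section{Conclusion}\label{sec:conclusion}
We determined how much line parameter uncertainty is needed to offset the non-convexity of robust AC OPF in lossless networks with fixed voltage magnitudes. If the uncertainty band of every line contains upper convex and lower concave envelopes, a robustly feasible dispatch with a global cost guarantee can be computed in polynomial time. Admitting any other line type makes the problem NP-hard. For AC lines the threshold is $s/\sin s$.

Several questions remain open. We do not know the sharp tolerances for networks with losses and variable voltages, or whether the power flow check of Section~\ref{sec:full} can be done in polynomial time. We also do not know whether the margin $2\mu$ can be removed for worst-case ellipsoidal uncertainty. Finally, the cuts of Theorem~\ref{thm:cut} can be added to an ordinary linear or quadratic dispatch model, and the practical convergence of that scheme remains to be tested.

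\appendix

\subsection{Proofs of Lemmas~\ref{lem:nogain} and~\ref{lem:second}}\label{app:sens}
For Lemma~\ref{lem:nogain}, use superposition. If $\rho=0$, flow runs from higher to lower angles and is acyclic. It decomposes into paths of total value $\frac12\|p\|_1$, which bounds $|f_e|$. If $p=0$ and only $\rho_l$ is nonzero, then $f+C\rho=CE^T\theta$ is an acyclic flow of value $C_l|\rho_l|$ between the ends of line $l$. This bounds $|f_e|$ for $e\ne l$. On line $l$ that flow lies between $0$ and $C_l\rho_l$, so $|f_l|\le C_l|\rho_l|$ as well.

For Lemma~\ref{lem:second}, let $\Delta y$, $\Delta f$, $\Delta\theta$, and $\Delta\varphi$ be the changes caused by $d$. Then $\Delta f=C(E^T\Delta\theta-\rho)$ with $|\rho_l|\le\kappa\,\Delta y_l^2/2$. Applying Lemma~\ref{lem:nogain} to $\Delta f-Kd$ gives
\[
|\Delta f_e-K_ed|\le\frac{\kappa}{2m}\sum_lb_l\,\Delta y_l^2.
\]
Using secant slopes, we can also write $\Delta f=\bar CE^T\Delta\theta$ with $\bar C_l\ge b_l/M$. Therefore
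\[
m\sum_lb_l\Delta y_l^2\le\Delta f^T\Delta\varphi=d^T(E\bar CE^T)^\dagger d\le M\,d^TL^\dagger d.
\]
Combining the two bounds proves the lemma.

\subsection{Proof of Theorem~\ref{thm:cut}}\label{app:cut}
\subsubsection{The Linear Programs}
Let $(\hat y,\hat\theta)$ be the nominal power flow at $\hat p$, with angle differences $\hat\varphi$. For each line we define a sign $\sigma_l$ and an affine function $T_l$ through the point $(\hat y_l,\hat\varphi_l)$.

If $\hat\varphi_l\ge A_l^\textrm{lin}(\hat y_l)$, set $\sigma_l=1$ and take the slope of $T_l$ to be a subgradient of $A_l^u$ at $\hat y_l$. Since $\hat\varphi_l\le A_l^u(\hat y_l)$, we have $T_l\le A_l^u$. Otherwise set $\sigma_l=-1$ and use a supergradient of $A_l^\ell$, so that $T_l\ge A_l^\ell$.

For a set $\mathcal{A}$ of lines, consider the linear program
\begin{equation}
\begin{aligned}
\max_{y,\theta}\quad&b_ey_e\\
\text{s.t.}\quad&EBy=\hat p,\\
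&\sigma_lA_l^\textrm{lin}(y_l)\le\sigma_l\varphi_l\le\sigma_lT_l(y_l),&&l\in\mathcal{A},\\
&\varphi_l=A_l^\textrm{lin}(y_l),&&l\notin\mathcal{A}.
\end{aligned}\label{eq:lp}
\end{equation}
Its feasible set is bounded. Indeed, along a recession direction, $d\varphi_l$ lies between two multiples of $dy_l$ with coefficients at least $m$, so $d\varphi_l\,dy_l\ge m\,dy_l^2$. On the other hand, $EB\,dy=0$ gives $\sum_lb_l\,d\varphi_l\,dy_l=0$. Hence $dy=0$ and $d\theta=0$.

Start with $\mathcal{A}$ equal to the set of all lines, for which $(\hat y,\hat\theta)$ is feasible, and solve~\eqref{eq:lp}. If the optimal point has $T_l(y_l)=A_l^\textrm{lin}(y_l)$ for some $l\in\mathcal{A}$, delete $l$ from $\mathcal{A}$ and solve again. The previous optimal point stays feasible, so the optimal value does not decrease. After at most $n_\textrm{l}$ deletions, we reach an optimal point at which no $l\in\mathcal{A}$ has both inequalities tight. Its value is at least $f_e(\hat p)$.

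\subsubsection{The Cut}
Take optimal multipliers for the last program. Set $H_l=T_l$ if the inequality involving $T_l$ has a positive multiplier, and set $H_l=A_l^\textrm{lin}$ for all other lines. In the first case, the other inequality of line $l$ has multiplier zero by complementary slackness.

The Lagrangian is constant and equal to the optimal value. We therefore obtain an identity, valid for \emph{all} $(y,\theta)$,
\begin{equation}
b_ey_e=V(EBy)+\sum_la_l\bigl(\varphi_l-H_l(y_l)\bigr).\label{eq:identity}
\end{equation}
Here $V$ is affine and $V(\hat p)$ is the optimal value, which proves~(a).

On the lines where $T_l$ was selected, $a_l$ has the sign $\sigma_l$. On the others, $A_l^\ell\le H_l\le A_l^u$. By~\eqref{eq:env}, the following hold on $I_l$:
\begin{equation}
a_l>0\ \Rightarrow\ H_l\le A_l^+,\qquad a_l<0\ \Rightarrow\ H_l\ge A_l^-.\label{eq:signs}
\end{equation}

For any $p$ and $\rho$, the linear network with laws $\varphi_l=H_l(y_l)+\rho_l$ has a solution. By~\eqref{eq:identity}, its flow on line $e$ is $V(p)+a^T\rho$. Applying Lemma~\ref{lem:nogain} to differences of such solutions gives~(c), and also $|a_l|\le b_l/m$.

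\subsubsection{Validity}
We use Kakutani's theorem~\cite{kakutani}: a correspondence from a nonempty compact convex subset of a Euclidean space to itself has a fixed point if its graph is closed and its values are nonempty and convex.

Let $p$ be $\varepsilon$-tolerant, and let $y^\pi$ be its power flow for the parameters $\pi$. The map $\pi\mapsto y^\pi$ is single-valued and bounded and has a closed graph, so it is continuous. Define
\[
\Phi(\pi)=\prod_l\ \operatorname*{arg\,max}_{t\in\Pi_l}\ a_lA_l(y_l^\pi,t).
\]
Each factor is an interval because $A_l$ is monotone in its parameter, and the graph of $\Phi$ is closed. At a fixed point of $\Phi$, the power flow has $\varphi_l=A_l^+(y_l)$ when $a_l>0$ and $\varphi_l=A_l^-(y_l)$ when $a_l<0$. By~\eqref{eq:signs}, every term of the sum in~\eqref{eq:identity} is nonnegative there. Hence $V(p)\le b_ey_e\le f_e^{\max}-\varepsilon$, which proves~(b).

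\subsection{Proof of Theorem~\ref{thm:alg}}\label{app:alg}
\subsubsection{The Check}
By Lemma~\ref{lem:second}, $f_e(p(u,w))\le\xi_e+\mu$ for all $w\in\mathcal{W}(\gamma)$. Every accepted dispatch is therefore robustly feasible. If $u$ is rejected, then
\[
V(p(u,\hat w))\ge f_e(p(u,\hat w))\ge\xi_e-\mu>f_e^{\max}-2\mu.
\]
Every $u'\in\mathcal{T}(2\mu+\varepsilon)$ satisfies $V(p(u',\hat w))\le f_e^{\max}-2\mu-\varepsilon$. The gradient $g$ used in Step~3 thus satisfies
\begin{equation}
g^T(u'-u)\le-\varepsilon/2\quad\text{for all }u'\in\mathcal{T}(2\mu+\varepsilon),\label{eq:deep}
\end{equation}
with $\varepsilon/2$ to spare. By Theorem~\ref{thm:cut}(c), $\|g\|_2\le\Gamma:=1+\sum_{i,j}|G_{ij}|$.

\subsubsection{The Outer Loop}
Work in the affine hull of $\mathcal{U}$. If $\mathcal{U}$ is a single point, one check suffices. Otherwise run the central-cut ellipsoid method from a ball containing $\mathcal{U}$, cutting with a violated facet whenever the center lies outside $\mathcal{U}$. A zero gradient ends the run: in Step~3 it shows that $\mathcal{T}(2\mu+\varepsilon)$ is empty, and in Step~2 it shows that the accepted point minimizes $c$ over $\mathcal{U}$.

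Choose $\eta\in(0,1]$ of polynomial encoding length with
\[
\eta\,\operatorname{diam}(\mathcal{U})\,\max\{\Gamma,\ \max_{\mathcal{U}}\|\nabla c\|_2\}\le\varepsilon/4.
\]
Fix any $u^*\in\mathcal{T}(2\mu+\varepsilon)$ and let $\mathcal{B}=u^*+\eta(\mathcal{U}-u^*)\subseteq\mathcal{U}$. Facet cuts retain $\mathcal{B}$, and so do the cuts of Step~3, by~\eqref{eq:deep}. A cost cut retains $\mathcal{B}$ unless the accepted point costs at most $c(u^*)+\varepsilon$.

The volume of $\mathcal{B}$ does not depend on $u^*$, and its logarithm is polynomially bounded. After polynomially many steps, carried out with polynomial precision, the ellipsoid has smaller volume than $\mathcal{B}$~\cite[Sec.~3.2]{gls}. By then some accepted point costs at most $c(u^*)+\varepsilon$. Since $u^*$ was arbitrary, \eqref{eq:gap} follows. If no point is accepted, then $\mathcal{T}(2\mu+\varepsilon)$ is empty.

\subsubsection{Finite Precision}
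Let $\zeta=2^{-k}$, and let $O(\zeta)$ hide factors that are at most exponential in a polynomial of the input length. Problem~\eqref{eq:energy} is smooth and strongly convex, so the ellipsoid method with gradient cuts finds its solution to accuracy $\zeta$ in polynomial time. The quantities $K$, $\xi_e$, and $\mu$ can then be computed to within $O(\zeta)$.

Accept only when the computed test holds with slack $\varepsilon/8$. For a polynomially large $k$, acceptance remains sound, and rejection implies $\xi_e+\mu>f_e^{\max}-\varepsilon/4$. Choose a rational $\hat w\in\mathcal{W}(\gamma)$ that is optimal to within $O(\zeta)$.

In Appendix~\ref{app:cut}, use a rounded solution $(\hat y,\hat\theta)$ and replace $\hat p$ by $EB\hat y$. Round $A_l^\textrm{lin}$ and determine $\sigma_l$ from the rounded data. Let $T_l$ pass through the rounded point, with a rounded secant slope of the relevant envelope over $[\hat y_l,\hat y_l+\zeta]$. Keep all slopes in $[m,M]$.

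The linear programs are now rational, and the starting point is exactly feasible. The inequalities in~\eqref{eq:signs} hold up to $O(\zeta)$. Since $|a_l|\le b_l/m$ and $V$ is Lipschitz, statements (a) and (b) of Theorem~\ref{thm:cut} hold up to $O(\zeta)$. For a polynomially large $k$, the total loss is below $\varepsilon/2$, so~\eqref{eq:deep} still holds.

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}
\subsubsection{A Forbidden Interval}
Reversing the orientation of the line if necessary, we may assume that the greatest convex minorant of $A^+$ lies below $A^{(0)}$ at some point $y_0$. Then some chord of $A^+$ passes below $A^{(0)}(y_0)$. By continuity, there are rational points $y_1<y_0<y_2$ in the interior of $I$ and a rational affine function $H(y)=h_0+h_1y$, with $h_1>0$, such that
\[
A^+(y_1)\le H(y_1),\quad A^+(y_2)\le H(y_2),\quad A^{(0)}(y_0)>H(y_0).
\]
Write $u(z)=y_1+(y_2-y_1)z$. There is a closed interval $J\subset(0,1)$, of length $2\eta>0$, on which $A^{(0)}(u(z))-H(u(z))$ is bounded below by a positive constant.

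\subsubsection{Label Cover}
An instance of Label Cover consists of a bipartite graph, labels $1,\ldots,q$, and a map $\tau_{ij}$ on the labels for each edge from a left vertex $i$ to a right vertex $j$. A labeling satisfies the edge if $\tau_{ij}$ sends the label of $i$ to the label of $j$. For every $\eta>0$ there is a $q$ for which it is NP-hard to distinguish instances where all edges can be satisfied from instances where at most a fraction $\eta/4$ can be satisfied~\cite{almss,raz}.

Introduce a variable $z_{i,a}$ for each vertex $i$ and label $a$, and a variable $z'_{i,a}$ for each left vertex $i$ and label $a$. Give each variable $z$ a partner $\bar z$, whose partner is $z$. All variables lie in $[0,1]$ and are subject to
\begin{equation}
\begin{gathered}
z+\bar z=1,\qquad \sum_az_{i,a}=1,\\
\sum_{a'\le a}z_{i,a'}+\bar z'_{i,a}=1,\qquad z_{i,a}+\bar z_{j,\tau_{ij}(a)}\le1.
\end{gathered}\label{eq:lc}
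\end{equation}
Thus the $z'_{i,a}$ are prefix sums. A labeling that satisfies all edges gives a $0/1$ solution.

Let $n$ be at least the number of variables and constraints, and at least a large constant. Set $N=n^3$. From here on, implied constants depend only on the line type and on $q$.

\subsubsection{The Network}
A \emph{link} of strength $k$ and rating $F=O(k)$ is a path of $N$ AC lines, each with susceptance $kN$ and rating $F$. These lines have $s_l=O(1/N)$, and we give them the tolerance $\lambda_l=1+s_l^2\ge s_l/\sin s_l$. For all parameter values, a flow $f=O(k)$ produces the angle drop $(f/k)(1+O(N^{-2}))$ along the link. Fix an integer $\Theta\ge1+\max_I|y|+\max_{I\times\Pi}|A|$.

The reference bus is the slack bus, and its limits do not bind. Each variable $z$ has two buses, $P_z$ and $Q_z$. The injection at $P_z$ is the dispatch variable $u(z)\in[y_1,y_2]$. A \emph{test line} of the given type, with scale one, runs from $P_z$ to $Q_z$. A link of strength one and rating $\Theta$ joins $Q_z$ to the reference bus.

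A \emph{sensor} encodes a window $|\sum_k\alpha_k\theta_k-t|\le r$ on the angles of $O(1)$ of these buses, with positive constants $\alpha_k$. It is a new bus with the fixed load $t/N$. A \emph{tie} of strength one and rating $r/N$ links it to the reference bus. A \emph{weak link} of strength $\alpha_k/N$ and rating $\alpha_k\Theta/N$ joins bus $k$ to it.

Rewrite each constraint of~\eqref{eq:lc} in terms of angles by substituting $z=(\theta(Q_z)-y_1)/(y_2-y_1)$. For each variable $z$, add the constraint
\begin{equation}
\theta(P_z)+(1+h_1)\,\theta(Q_{\bar z})\le h_0+(1+h_1)(y_1+y_2).\label{eq:test}
\end{equation}
All coefficients are positive. Give each inequality a redundant constant lower bound, widen every window by $1/n$ on both sides, and install one sensor for each window. The network has polynomial size, and $n_\textrm{b}\ge N$.

\subsubsection{Estimates}
Without the weak links, the network is a tree. Any weak link flows within their ratings therefore determine the flows and angles on this tree. Each bus meets $O(n)$ weak links, and each of them carries $O(1/N)$. Hence the test line of $z$ carries $u(z)+O(n^{-2})$, sensor angles are $O(1/N)$, and
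\begin{equation}
\begin{aligned}
\theta(Q_z)&=u(z)+O(n^{-2}),\\
\theta(P_z)&=u(z)+A(u(z),\pi_z)+O(n^{-2}),
\end{aligned}\label{eq:angles}
\end{equation}
where $\pi_z$ is the parameter of the test line. If the weak links also obey their laws, the flow on the tie of a sensor is
\begin{equation}
\frac1N\Bigl(\sum_k\alpha_k\theta_k-t+O(1/N)\Bigr).\label{eq:tie}
\end{equation}
When $z+\bar z=1$, \eqref{eq:angles} shows that the left side of~\eqref{eq:test} minus the right side equals $A(u(z),\pi_z)-H(u(z))+O(n^{-2})$.

\subsubsection{Completeness}
Dispatch a $0/1$ solution of~\eqref{eq:lc} and fix any parameters. Given weak link flows within their ratings, compute the angles on the tree. The angle drop across each weak link is then at most $\Theta-1/2$ in magnitude. The law of the link converts this drop into a new flow, which is within the rating with margin $\Omega(1/N)$. The resulting map is continuous, so Brouwer's theorem gives a power flow solution.

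Each $u(z)$ equals $y_1$ or $y_2$, so $A(u(z),\pi_z)\le H(u(z))$. By~\eqref{eq:angles}, all constraints hold up to $O(n^{-2})$ before widening. By~\eqref{eq:tie}, each tie has margin at least $1/(2nN)$. The test lines and the remaining links have constant margins. The dispatch is therefore $n_\textrm{b}^{-2}$-tolerant.

\subsubsection{Soundness}
Suppose that a dispatch is feasible at the nominal parameters. By~\eqref{eq:angles} and~\eqref{eq:tie}, its variables satisfy~\eqref{eq:lc} up to $O(1/n)$, and $A^{(0)}(u(z))\le H(u(z))+O(1/n)$ for every $z$. For large $n$, no variable lies in $J$.

The prefix sums of a left vertex $i$ rise from $0$ to $1+O(1/n)$ and avoid $J$ up to $O(1/n)$. Some label $a_i$ therefore has $z_{i,a_i}\ge\eta$. It follows that $z_{j,\tau_{ij}(a_i)}\ge\eta/2$ for every neighbor $j$ of $i$. Each right vertex $j$ has at most $3/\eta$ labels $a$ with $z_{j,a}\ge\eta/2$.

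Give $i$ the label $a_i$, and give $j$ one of those labels uniformly at random. Each edge is satisfied with probability at least $\eta/3$. Hence $\mathcal{F}$ is empty whenever at most a fraction $\eta/4$ of the edges can be satisfied. This proves~(a).

For~(b), build the network for a single pair $z,\bar z$, with only the constraints $z+\bar z=1$ and~\eqref{eq:test}. The dispatches $(z,\bar z)=(0,1)$ and $(1,0)$ are tolerant. A convex combination of them with $z\in J$ is infeasible.

\subsection{Proof of Theorem~\ref{thm:full}}\label{app:full}
Let $\mathcal{C}_\varepsilon$ be the set of dispatches for which every frozen model has a solution in $\mathcal{X}_\varepsilon$ for every $w\in\mathcal{W}$. The set $\mathcal{C}_0$ is convex, because the frozen models are linear and $\mathcal{X}$ is convex.

First, every $u\in\mathcal{C}_0$ is feasible for each $w\in\mathcal{W}$. To see this, map $x\in\mathcal{X}$ to the set of solutions in $\mathcal{X}$ of the model frozen at $(\omega(x),h(x))$. Kakutani's theorem gives a fixed point, which solves the nominal AC equations. Applied to a single $w$, this argument also shows that a power flow check always has a valid output.

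Second, $\mathcal{T}_\textrm{ac}(\varepsilon)\subseteq\mathcal{C}_\varepsilon$. Fix $u\in\mathcal{T}_\textrm{ac}(\varepsilon)$, $w\in\mathcal{W}$, and frozen values $(\omega^*,h^*)$. Each point of $\mathcal{Y}$ has a state $x\in\mathcal{X}_\varepsilon$ that depends continuously on it. Map that point to the set of admittances in $\mathcal{Y}$ for which the right sides of~\eqref{eq:line}, evaluated at $x$, equal those of the nominal frozen model at $x$.

These conditions are linear in the admittances, so the values of this correspondence are convex, and its graph is closed. To show that the values are nonempty, write $\omega=\omega(x)$ and $h=h(x)$, and take
\[
\tilde Y=Y\,\frac{D+j\omega^*\varphi}{D+j\omega\varphi},\qquad
\tilde Y^\textrm{f/t}=Y^\textrm{f/t}+\frac{Yh^*-\tilde Yh}{\nu^\textrm{f/t}},
\]
with $\tilde Y=Y$ if $D=\varphi=0$. Then $|\tilde Y-Y|\le|Y|\,|\omega^*-\omega|/\omega\le\delta|Y|$ and $|Yh^*-\tilde Yh|\le(1+\delta)h^+|Y|$, so~\eqref{eq:Ytol} holds. At a fixed point, the state $x\in\mathcal{X}_\varepsilon$ solves the frozen model. Thus $\operatorname{conv}\mathcal{T}_\textrm{ac}(0)\subseteq\mathcal{C}_0$, which proves the first claim.

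For the second claim, accept $u$ if the check returns an AC solution for every $w\in\mathcal{W}$. Otherwise, for some $w$, it returns a frozen model whose solution $x(u)$ is not in the interior of $\mathcal{X}$. Choose a unit vector $a$ with $a^Tx'\le a^Tx(u)$ for all $x'\in\mathcal{X}$. Every $u'\in\mathcal{T}_\textrm{ac}(\varepsilon)$ has $x(u')\in\mathcal{X}_\varepsilon$, so $a^Tx(u')\le a^Tx(u)-\varepsilon$. The map $x(\cdot)$ is affine and $\Gamma$-Lipschitz, so this is a cut of the form~\eqref{eq:deep}. The outer loop of Appendix~\ref{app:alg} now applies unchanged.

\end{document}
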